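# Inexact Proximal Gradient Solves Nonconvex Matrix Completion from Zero, and Momentum Accelerates It

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal gradient algorithms are a standard way to fit matrix completion models with nonconvex low-rank regularizers. They start at zero, take steps of size at most one, and often use safeguarded momentum and truncated power iterations. In this form, their global guarantees concern only critical points and show no benefit from momentum.

In this paper, we prove that they recover the matrix, and that the acceleration is real. Let each entry of an $n\times n$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$ be observed with probability $p\gtrsim\kappa^2\mu^2r^3\log n/n$. The iterates converge linearly to an estimator with small entrywise error, which is the matrix itself when there is no noise or shrinkage. With a constant stepsize and small $p$, the plain algorithm needs $O(p^{-1}\log(1/\varepsilon))$ iterations, while the niAPG algorithm of Yao et al. needs $O(p^{-1/2}\log(1/\varepsilon))$. Both powers of $p$ are tight. The main tool is a new norm, built from the sample, in which entrywise sampling satisfies a restricted-isometry-type inequality for all low-rank matrices. It makes the analysis deterministic, so the algorithm may make data-dependent decisions without resampling.

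## 1 Introduction

In matrix completion with a nonconvex regularizer, one solves

$$
\min_{\operatorname{rank}(X)\le\bar r}F(X)\equiv f(X)+g(X),\qquad f(X)=\tfrac12\|\Omega\circ(X-O)\|_F^2,\qquad g(X)=\sum_{i\le\bar r}\varphi(\sigma_i(X)).\tag{1}
$$

Here $\Omega$ is the 0/1 mask, $O$ holds the observations, $\circ$ is the entrywise product, and $\varphi$ is a concave penalty such as the log-sum penalty. As $\nabla f$ is 1-Lipschitz, the proximal gradient (PG) algorithm is usually run with a stepsize $\eta\le1$. For $\varphi=0$ and $\eta=1$, it fills in the missing entries with the current estimate and then truncates the SVD. This is the EM algorithm of Srebro and Jaakkola [2003], and the fixed-rank form of Hard-Impute [Mazumder et al., 2010].

Yao et al. [2017] proposed the nonconvex inexact accelerated PG (niAPG) algorithm. It keeps an extrapolated point only if its objective passes a nonmonotone test, and it approximates the proximal step by the power method. In their experiments, it finds the correct rank and is much faster than competing solvers of (1). Their analysis, however, concerns critical points and gives the same $O(1/k)$ rate as PG. It leaves open whether the output is close to the unknown matrix, and whether momentum helps.

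The difficulty is to keep the iterates incoherent while the same sample is reused. The usual tool is leave-one-out analysis. It compares the algorithm with auxiliary runs from which the randomness of one row and column has been removed. For niAPG, one different outcome of the test can separate two runs. If the auxiliary runs copy the outcomes of the real run, they are no longer independent of the removed data.

In this paper, we answer both questions.

- **A norm adapted to the sample.** We apply the leave-one-out argument once, to a matrix equation that involves no algorithm. Its solution defines a norm that controls incoherence, and in which the sampling error is uniformly small.
- **Recovery from zero.** PG converges to an accurate estimator for every nonsummable stepsize sequence in $(0,1/p]$, even one chosen from the data. It needs no rescaled initialization, sample splitting or incoherence projection. After the first step, any positive number of power iterations suffices.
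- **Global acceleration.** niAPG reaches the same estimator, with $p^{-1/2}$ in place of $p^{-1}$ in the iteration count.

Section 2 describes the setting and earlier results. Section 3 constructs the norm, and Section 4 uses it to analyze the algorithms. Section 5 compares the rate with published experiments. All proofs are in the appendix.

## 2 Related Work

We use the standard random model. Let $M=U_\star\Sigma_\star V_\star^\top\in\mathbb R^{n\times n}$, $n\ge2$, have rank $r$. Put $\sigma=\sigma_r(M)$ and $\kappa=\sigma_1(M)/\sigma$. Write $\|\cdot\|_{2,\infty}$ for the largest row norm and $\|\cdot\|_\infty$ for the largest absolute entry.

- **(A1)** $\|U_\star\|_{2,\infty},\|V_\star\|_{2,\infty}\le\nu\equiv\sqrt{\mu r/n}$, where $1\le\mu\le n/r$.
- **(A2)** $O=M+N$, and all $\Omega_{ij}$ and $N_{ij}$ are independent. Each $\Omega_{ij}$ is Bernoulli($p$). The noise is centered, with $\mathbb E|N_{ij}|^m\le m!\,\omega^m$ for integers $m\ge2$.
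- **(A3)** $\varphi$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\lambda\equiv\varphi'(0+)<\infty$. On $[\sigma/2,\infty)$, it has a $(\lambda/\sigma)$-Lipschitz derivative.

(A2) covers Gaussian noise of variance $\omega^2$. (A3) covers $\varphi=0$ and the log-sum penalty $\lambda\vartheta\log(1+x/\vartheta)$ for every $\vartheta>0$. It also covers capped-$\ell_1$, MCP and SCAD when they become flat before $\sigma/2$.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. We work in the regime

$$
np\ge C\kappa^2\mu^2r^3\log n,\qquad \omega\sqrt{n\log n/p}\le c\sigma,\qquad \lambda\le cp\sigma.\tag{2}
$$

**Algorithm 1: niAPG [Yao et al., 2017].** Choose $\eta>0$ and an integer $q\ge0$. Set $X_0=X_1=0$. For $k=1,2,\dots$:

1. $Y_k=X_k+\frac{k-1}{k+2}(X_k-X_{k-1})$.
2. If $F(Y_k)\le\max_{\max(1,k-q)\le i\le k}F(X_i)$, set $T_k=Y_k$. Otherwise, set $T_k=X_k$.
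3. $Z_k=T_k-\eta\nabla f(T_k)$.
4. Obtain $X_{k+1}$ by an exact or inexact proximal step at $Z_k$.

In step 2, $F$ is evaluated by the formula in (1) whatever the rank of $Y_k$. The rank constraint is imposed in step 4. PG always takes $T_k=X_k$.

A proximal step first forms an approximation $\tilde X_k$ of $Z_k$ with rank at most $\bar r$. It then replaces each singular value $t$ of $\tilde X_k$ by a minimizer of $\frac12(x-t)^2+\eta\varphi(x)$ over $x\ge0$.

- In an **exact** step, $\tilde X_k$ is the truncated SVD.
- In an **inexact** step, let $Q_0$ project onto the row space of $X_k$. For $i\ge1$, let $P_i$ project onto the range of $Z_kQ_{i-1}$, and $Q_i$ onto the range of $Z_k^\top P_i$. Then $\tilde X_k=P_mZ_k$, where the number $m\ge1$ of power iterations is chosen by any rule.

The first step has no warm start, and we take it to be exact.

**Unit stepsizes.** Vu et al. [2022] determined the asymptotic local rate of hard thresholding for matrix completion. Vu and Raich [2019] studied its local acceleration by momentum and proposed adaptive restart. These are the closest results on acceleration, but they assume that the iterates are already near the solution. We know of no earlier recovery guarantee from zero for Hard-Impute or niAPG when $np$ is of order $\log n$.

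**Stepsize $1/p$.** With $\varphi=0$ and $\eta\approx1/p$, PG is singular value projection. Jain et al. [2010] conjectured that its iterates stay incoherent. Jain and Netrapalli [2015] analyzed a version with resampling. Ding and Chen [2020] removed the resampling for $\eta=1/p$ when $np\gtrsim\kappa^6\mu^4r^6\log n$, and Wang and Wei [2024] reduced this to $\kappa^4\mu^3r^3\log n$. Condition (2) improves on both. With this stepsize the first iterate is already close to $M$, whereas for $\eta\le1$ it is close to $\eta pM$.

**Other algorithms.** Leave-one-out analysis also covers factorized gradient descent from a spectral initialization [Ma et al., 2020] and noisy nuclear norm regularization [Chen et al., 2020]. Cai et al. [2026] obtain a sample size nearly linear in $\mu r$ for Riemannian methods with a specially designed initialization. We do not match that dependence on $\mu r$.

## 3 A Norm Adapted to the Sample

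Let $H=\Omega/p-\mathbf 1\mathbf 1^\top$ and $W=\Omega\circ N/p$. Then

$$
\nabla f(X)/p=X-M-R(X),\qquad R(X)\equiv W-H\circ(X-M).\tag{3}
$$

We would like to treat $R$ as a small perturbation. This fails in the usual norms, since $H\circ D$ can be much larger than $D$ when $D$ is spiky. We therefore look for a norm that behaves well under multiplication by $H$ and under entrywise products.

### 3.1 Construction

Let $b=C_0\sqrt{n\log n/p}$ for a large absolute constant $C_0$. Let $G_1,\dots,G_4$ be $H$, $H^\top$, $W/\omega$ and $W^\top/\omega$, with $W/\omega=0$ when $\omega=0$.

**Theorem 3.1.** *Assume (A1), (A2) and $np\ge\log n$. With probability at least $1-n^{-5}$, all $\|G_l\|_2\le b$, and there is a positive definite matrix $K\preceq I$ with $\max_iK_{ii}\le\nu^2$ such that*

$$
100K=U_\star U_\star^\top+V_\star V_\star^\top+\nu^2I+\frac{K\circ K}{\nu^2}+\sum_{l=1}^4\frac{G_lKG_l^\top}{b^2}.\tag{4}
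$$

The matrix $K$ collects, with decaying weights, everything that can be built from $U_\star$ and $V_\star$ by entrywise products and multiplications by the $G_l$. Related expansions appear in the bounds on matrix powers of Jain and Netrapalli [2015], and in the tree expansions of Bayati et al. [2015]. The induction that bounds the diagonal follows the leave-one-out idea of Ma et al. [2020] and Ding and Chen [2020]. The algorithm never computes $K$.

### 3.2 Uniform Control of the Sampling Error

For a matrix $A$ with $n$ rows, and for $Z\in\mathbb R^{n\times n}$, define

$$
|A|=\|K^{-1/2}A\|_2,\qquad \|Z\|_K=\max\big(|ZK^{1/2}|,\ |Z^\top K^{1/2}|\big).
$$

Thus $|A|\le a$ if and only if $AA^\top\preceq a^2K$. The norm $\|\cdot\|_K$ is submultiplicative and invariant under transposition, and $\|I\|_K=1$. We use the following rules freely:

$$
\begin{gathered}
\|A\|_2\le|A|,\qquad\|A\|_{2,\infty}\le\nu|A|,\qquad|AS|\le|A|\,\|S\|_2,\\
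|ZA|\le\|Z\|_K|A|,\qquad\|AB^\top\|_K\le|A|\,|B|,\qquad\|Z\|_2\le\|Z\|_K.
\end{gathered}\tag{5}
$$

The last holds because $\|Z\|_2^2$ is the spectral radius of $K^{-1/2}Z^\top ZK^{1/2}$. The others follow from the definitions and the two upper bounds on $K$. Let

$$
\theta=\sqrt r\,\nu^2b=C_0\sqrt{\mu^2r^3\log n/(np)}.
$$

**Proposition 3.2.** *On the event of Theorem 3.1, $|U_\star|,|V_\star|\le10$ and $\|W\|_K\le10\omega b$. For all $A,A',B\in\mathbb R^{n\times r}$,*

$$
\|H\circ(AB^\top)\|_K\le10^3\,\theta\,|A|\,|B|.\tag{6}
$$

*Moreover, for $D=AB^\top$ or $D=BA^\top$,*

$$
\|(H\circ D)A'\|_F,\ \ \|(H\circ D)^\top A'\|_F\le100\,\theta\,|A|\,|A'|\,\|B\|_F.\tag{7}
$$

The factors may depend on the sample in any way. Also, by (5), multiplying a matrix by the error in (6) gives a result that is again controlled in $|\cdot|$. The bound can therefore be applied any number of times.

## 4 Convergence Analysis

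We now assume (A1)–(A3) and (2), and work on the event of Theorem 3.1. This event does not involve the algorithm. Hence, **all results below hold simultaneously for all admissible penalties, stepsizes, windows and numbers of power iterations.** Until Section 4.4, $\bar r=r$. Put

$$
\epsilon_0=\kappa\theta+\frac{\omega b}{\sigma},\qquad\epsilon=\epsilon_0+\frac{\lambda}{p\sigma},\qquad\rho=\epsilon^{2/3}.
$$

The constants in (2) are chosen last, so that $\epsilon$ is below any absolute constant we need. In particular, $C\epsilon\le\rho$. Define

$$
\mathcal M_1=\{X:\operatorname{rank}X\le r,\ \|X-M\|_K\le\rho\sigma\},\qquad\mathcal M=\{sX:X\in\mathcal M_1,\ |s-1|\le0.1\}.
$$

### 4.1 One Proximal Step

Consider an iteration with $T_k=X_k+\beta(X_k-X_{k-1})$, where $\beta\in[0,1]$, and with $h\equiv\eta p\in(0,1]$. When $\beta=0$, we read $X_{k-1}$ as $X_k$. Call the iteration *regular* if $X_i=s_i\bar X_i$ with $\bar X_i\in\mathcal M_1$ for $i=k-1,k$, and

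$$
0\le s_{k-1},s_k\le2s_{k+1}\le4,\qquad s_{k-1}\|\bar X_k-\bar X_{k-1}\|_K^2\le h\rho^2\sigma^2,\tag{8}
$$

where $s_{k+1}\equiv(1-h)(s_k+\beta(s_k-s_{k-1}))+h$. In other words, the iterates lie near the ray through $M$ and turn slowly.

**Proposition 4.1.** *In a regular iteration, $\|Z_k-\tilde X_k\|_K\le Ch(\epsilon_0+\rho^2)\sigma$, and*

$$
X_{k+1}=(1-h)T_k+hM+hE_k,\qquad\|E_k\|_K\le C\epsilon\sigma.\tag{9}
$$

The error is proportional to $h$, even near the singular point $X=0$ and even with one power iteration. This is what allows a long sequence of small steps. The next theorem identifies their limit.

**Theorem 4.2.** *$F$ has a unique minimizer $\hat X$ over $\mathcal M$. It is a strict local minimizer of (1), and*

$$
\|\hat X-M\|_F\le C\sqrt r\Big(\|W\|_2+\frac{\varphi'(\sigma/2)}p\Big),\qquad
\|\hat X-M\|_\infty\le C\mu r\Big(\omega\sqrt{\frac{\log n}{np}}+\frac{\varphi'(\sigma/2)}{np}\Big).
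$$

*In particular, $\hat X=M$ when $\omega=0$ and $\varphi'(\sigma/2)=0$.*

Since $\|W\|_2\le\omega b$, the noise term in the first bound is at most a factor $C\sqrt{\log n}$ above the oracle rate $\omega\sqrt{rn/p}$. The bias depends on the slope of the penalty at $\sigma/2$, which for the log-sum penalty is at most $2\lambda\vartheta/\sigma$.

Near $\hat X$, the error in a step is also proportional to the distance from $\hat X$. Let $\hat P,\hat Q$ be the column and row projectors of $\hat X$. Let $\Pi Z=\hat PZ+(I-\hat P)Z\hat Q$ be the orthogonal projection onto the tangent space there.

**Proposition 4.3.** *In a regular iteration with $s_{k-1},s_k\in[0.9,1.1]$ and $X_{k+1}\in\mathcal M$,*

$$
\Pi(X_{k+1}-\hat X)=(1-h)\,\Pi(T_k-\hat X)+hE_k',\qquad\|E'_k\|_F\le C\epsilon\big(\|X_k-\hat X\|_F+\|X_{k-1}-\hat X\|_F\big).
$$

### 4.2 Without Momentum

**Theorem 4.4.** *Run PG from zero with any stepsizes $\eta_k\in(0,1/p]$, and let $t_k=p\sum_{i\le k}\eta_i$. Every $X_k$ with $k\ge2$ has rank $r$ and incoherence at most $121\mu$. Moreover,*

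$$
\|X_{k+1}-\hat X\|_F\le Ce^{-t_k/2}\|M\|_F.
$$

*Conversely, $\|X_{k+1}-M\|_F\ge\frac12\|M\|_F$ as long as $t_k\le\frac14$.*

Thus fixed-rank Hard-Impute recovers a noiseless matrix to relative error $\varepsilon$ in $O(p^{-1}\log(1/\varepsilon))$ iterations. The theorem also covers line searches and Barzilai–Borwein stepsizes capped at $1/p$.

### 4.3 With Momentum

**Theorem 4.5.** *Run niAPG with $\eta p\le c/(q+1)^2$. Every $X_k$ with $k\ge2$ has rank $r$ and incoherence at most $121\mu$. Moreover,*

$$
\|X_k-\hat X\|_F\le C\,2^{-k\sqrt{\eta p}/20}\,\|M\|_F.
$$

*Conversely, $\|X_k-M\|_F\ge\frac12\|M\|_F$ for $k\le(2\eta p)^{-1/2}$.*

For fixed $\eta$ and $q$, the extra hypothesis says only that the sampling is sparse.

The proof uses the picture of momentum as an oscillator [O'Donoghue and Candès, 2015; Su et al., 2016]. Between two rejections, the iterates move almost on a straight line through $\hat X$. The test accepts every extrapolation during the approach, and rejects one close to the point where the error changes sign. Each such passage takes $O((\eta p)^{-1/2})$ iterations and at least halves the error.

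### 4.4 Unknown Rank

The penalty can also select the rank.

**Corollary 4.6.** *Let $r<\bar r\le n$ and use exact steps. Suppose that $\lambda\ge Cp\sigma\epsilon_0$, and that $\varphi(x)+x^2/(2\eta)$ is convex for every stepsize $\eta$ used. Then Theorems 4.4 and 4.5 hold with the same $\hat X$.*

This range for $\lambda$ is compatible with (2) once $\epsilon_0$ is below an absolute constant. For the log-sum penalty, the convexity condition is $\vartheta\ge\eta\lambda$.

## 5 Comparison with Reported Experiments

Yao et al. [2017] report the number of proximal steps that niAPG takes on three synthetic problems of rank 5. Half of the observed entries are used for training, which gives the following values of $p$.

| $n$ | $p$ | reported steps | steps $\times\sqrt p$ |
|---|---|---|---|
| 500 | 0.0622 | 64 | 16.0 |
| 1000 | 0.0346 | 85 | 15.8 |
| 2000 | 0.0190 | 115 | 15.9 |

The last column is nearly constant, in agreement with Theorem 4.5. This is only an illustration, as our constants are too large for the theorem to apply at these sizes.

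## 6 Conclusion

We showed that proximal gradient algorithms, started at zero and run with inexact steps, recover a randomly sampled low-rank matrix. We also showed that the safeguarded momentum of niAPG reduces the iteration count from order $p^{-1}$ to order $p^{-1/2}$. All the probability is contained in Theorem 3.1, which does not refer to an algorithm and can be reused for others. It remains open whether the dependence on $\mu$, $r$ and $\kappa$ can be made optimal, and when $\hat X$ is a global minimizer of (1) in the presence of noise.

## A Proofs

### A.1 Theorem 3.1

**Concentration.** We use two forms of Bernstein's inequality for independent centered summands. In each, the moment condition is required for all integers $m\ge2$.

- If Euclidean vectors satisfy $\sum_j\mathbb E\|\xi_j\|^m\le\frac{m!}2vB^{m-2}$, then $\Pr(\|\sum_j\xi_j\|\ge t)\le2e^{-t^2/(2v+2Bt)}$ [Pinelis and Sakhanenko, 1986].
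- If symmetric $d\times d$ matrices satisfy $\mathbb E\,\Xi_j^m\preceq\frac{m!}2B^{m-2}A_j^2$, then $\Pr(\lambda_{\max}(\sum_j\Xi_j)\ge t)\le d\,e^{-t^2/(2v+2Bt)}$, where $v=\|\sum_jA_j^2\|_2$ [Tropp, 2012, Theorem 6.2].

Each $G\in\{G_1,\dots,G_4\}$ has independent centered entries with $\mathbb E|G_{ij}|^m\le m!\,p^{1-m}$. Apply the second inequality to its symmetric dilation, with $v=2n/p$ and $B=1/p$. This gives $\|G\|_2\le b$.

For fixed vectors $\phi_j$ of norm at most $2\nu$, apply the first inequality with $v=8n\nu^2/p$ and $B=2\nu/p$. This gives $\|\sum_jG_{ij}\phi_j\|\le b\nu$. Since $np\ge\log n$, each of these bounds fails with probability at most $n^{-10}$ when $C_0$ is large.

**The iteration.** Let $A\bullet B$ be the matrix whose $i$th row is the Kronecker product of the $i$th rows of $A$ and $B$. Then $(A\bullet B)(A\bullet B)^\top=(AA^\top)\circ(BB^\top)$. By the Schur product theorem,

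$$
\|A\bullet B\|_2\le\min\big(\|A\|_{2,\infty}\|B\|_2,\ \|A\|_2\|B\|_{2,\infty}\big).\tag{10}
$$

Starting from $\Phi_0=0\in\mathbb R^{n\times1}$, concatenate eight blocks:

$$
\Phi_{t+1}=\tfrac1{10}\big[\,U_\star,\ V_\star,\ \nu I,\ \nu^{-1}\Phi_t\bullet\Phi_t,\ b^{-1}G_1\Phi_t,\ \dots,\ b^{-1}G_4\Phi_t\,\big].
$$

Let $K_t=\Phi_t\Phi_t^\top$. Then $100K_{t+1}$ is the right side of (4) evaluated at $K_t$. This map preserves the semidefinite order on positive semidefinite matrices, so $K_t$ is nondecreasing.

Let $G^{(i)}$ be $G$ with row and column $i$ set to zero. Define $\Phi_t^{(i)}$ and $K_t^{(i)}$ by the same recursion with the matrices $G_l^{(i)}$. The sequence $K_t^{(i)}$ is also nondecreasing. Let $\bar K^{(i)}$ be its last term whose diagonal entries are all at most $4\nu^2$, or its limit if every term has this property.

The matrix $\bar K^{(i)}$ is independent of row $i$ of every $G_l$. Condition on it, and take the $\phi_j$ to be the rows of its square root. By a union bound, with probability at least $1-n^{-5}$,

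$$
\|G_l\|_2\le b,\qquad(G_l\bar K^{(i)}G_l^\top)_{ii}\le b^2\nu^2\qquad\text{for all }i,l.
$$

**The induction.** On this event, we show that for all $t$,

$$
\|\Phi_t\|_2\le1,\qquad\|\Phi_t\|_{2,\infty}\le\nu,\qquad\max_i\|\Phi_t-\Phi_t^{(i)}\|_2\le\nu.
$$

Suppose that this holds at $t$. Then $\|\Phi_t^{(i)}\|_{2,\infty}\le2\nu$. Hence $K_t^{(i)}\preceq\bar K^{(i)}$, and so $\|e_i^\top G_l\Phi_t^{(i)}\|\le b\nu$.

By (10) and $\nu\le1$, every block has spectral norm at most 1. Thus $\|\Phi_{t+1}\|_2\le\sqrt8/10$.

Row $i$ of each of the first four blocks has norm at most $\nu$. For the other blocks,

$$
\|e_i^\top G_l\Phi_t\|\le\|e_i^\top G_l\Phi_t^{(i)}\|+\|G_l\|_2\|\Phi_t-\Phi_t^{(i)}\|_2\le2b\nu.
$$

Thus $\|\Phi_{t+1}\|_{2,\infty}\le\nu\sqrt{4+16}/10$.

Finally, compare $\Phi_{t+1}$ with $\Phi_{t+1}^{(i)}$. The first three blocks agree. By (10), the fourth blocks differ by at most $\nu^{-1}(\nu+2\nu)\nu=3\nu$. For the others,

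$$
G\Phi_t-G^{(i)}\Phi_t^{(i)}=G(\Phi_t-\Phi_t^{(i)})+e_ie_i^\top G\Phi_t^{(i)}+(I-e_ie_i^\top)Ge_ie_i^\top\Phi_t^{(i)},
$$

which has norm at most $b\nu+b\nu+2b\nu$. The total difference is at most $\nu\sqrt{9+64}/10<\nu$. This completes the induction.

The sequence $K_t$ is therefore bounded. Its limit satisfies (4) and the stated upper bounds, and $K\succeq\nu^2I/100$. ∎

### A.2 Proposition 3.2

Every term on the right of (4) is positive semidefinite, and hence at most $100K$. This gives $|U_\star|,|V_\star|\le10$, $\|H\|_K\le10b$ and $\|W\|_K\le10\omega b$. With the Schur product theorem, it also gives

$$
|A\bullet B|\le10\nu|A|\,|B|.
$$

For any matrix $S$ with $n$ rows,

$$
(H\circ AB^\top)S=\big(A\bullet(H(B\bullet S))\big)\,(\operatorname{vec}(I_r)\otimes I).
$$

Indeed, the $(i,l)$ entry of both sides is $\sum_{a,j}A_{ia}H_{ij}B_{ja}S_{jl}$. The last factor has spectral norm $\sqrt r$. Therefore $|(H\circ AB^\top)S|\le10^3\sqrt r\,\nu^2b\,|A||B||S|$. Taking $S=K^{1/2}$, and repeating the argument for the transpose, proves (6).

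Row $i$ of $(H\circ AB^\top)A'$ has norm at most $\|e_i^\top A\|\,\|e_i^\top H(B\bullet A')\|$. Hence

$$
\|(H\circ AB^\top)A'\|_F\le\nu|A|\,b\,\|B\bullet A'\|_F\le\nu^2b\,|A||A'|\,\|B\|_F.
$$

Exchanging the roles of $A$ and $B$ in the row bound gives

$$
\|(H\circ BA^\top)A'\|_F\le\|B\|_F\|H(A\bullet A')\|_{2,\infty}\le100\nu^2b\,|A||A'|\,\|B\|_F.
$$

The same bounds hold for $H^\top$, which proves (7). ∎

### A.3 Proposition 4.1

We need two lemmas. The first describes one multiplication in the power method, and also applies to transposes.

**Lemma A.1.** *Let $X=U\Sigma V^\top$ have rank $r$, with $\sigma_r(X)\ge\sigma/2$ and with column and row projectors $P,Q$. Suppose that $\|Z-X\|_2\le\tau\sigma$ with $\tau\le c$. Let $Q'$ be a rank-$r$ orthogonal projector with $\|Q'-Q\|_2\le\frac14$. Then $ZQ'$ has rank $r$, and the projector $P'$ onto its range satisfies the following.*

*(a) $\|P'-P\|_F\le C\sigma^{-1}\|(I-P)ZQ\|_F+C\tau\|Q'-Q\|_F$.*

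*(b) If $X=M$ and both distance hypotheses hold in $\|\cdot\|_K$, then $\|P'-P\|_K\le C\tau$. Moreover, every orthonormal basis $U'$ of the range has $|U'|\le11$.*

*Proof.* Let $S=U^\top ZQ'V$. Since

$$
S=\Sigma\big(V^\top Q'V+\Sigma^{-1}U^\top(Z-X)Q'V\big),
$$

it is invertible with $\|S^{-1}\|_2\le C/\sigma$. The range of $ZQ'$ is spanned by $ZQ'VS^{-1}=U+A$, where $A=(I-P)ZQ'VS^{-1}$. With $\Theta=(I+A^\top A)^{-1}$,

$$
P'-P=U(\Theta-I)U^\top+A\Theta(U+A)^\top+U\Theta A^\top.
$$

Here $\|\Theta-I\|\le\|A\|$ in both the spectral and the Frobenius norm. Thus $\|P'-P\|_F\le3\|A\|_F$. Part (a) follows from

$$
(I-P)ZQ'=(I-P)ZQ+(I-P)(Z-X)(Q'-Q).
$$

For (b), write $A=(I-P)(Z-M)Q'VS^{-1}$. Then $|A|\le C\tau\le1$, and the formula for $P'-P$ gives the first claim. The basis $(U+A)\Theta^{1/2}$ has norm at most 11. Any other orthonormal basis differs from it by an orthogonal factor. ∎

Apply (b) with $Q'=Q$ to a matrix of rank at most $r$ and to its transpose. This gives the following fact.

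> **(∗)** If $\operatorname{rank}X\le r$ and $\|X-M\|_K\le\tau\sigma$ with $\tau\le c$, then $X$ has rank $r$. Its singular vector matrices satisfy $|U|,|V|\le11$. Its projectors are within $C\tau$ of those of $M$ in $\|\cdot\|_K$.

By (5), such a matrix has incoherence at most $121\mu$.

**Lemma A.2.** *Let $X,X',X^\circ\in\mathcal M$ and $D=X'-X$. Denote their projectors correspondingly, and let $\Pi^\circ$ be the tangent projection at $X^\circ$. Let $\|\cdot\|$ be either $\|\cdot\|_K$ or $\|\cdot\|_F$, and let $\|\cdot\|_*$ be the nuclear norm.*

*(a) $\|P'-P\|+\|Q'-Q\|\le C\|D\|/\sigma$.*

*(b) $\|H\circ D\|_K\le C\theta\|D\|_K$, $\ \|D\|_\infty\le C\nu^2\|D\|_K$ and $\|\Pi^\circ(H\circ D)\|_F\le C\theta\|D\|_F$. If $\tilde D$ is another such difference, then $|\langle H\circ D,\tilde D\rangle|\le C\theta\|D\|_F\|\tilde D\|_F$.*

*(c) $\|D-\Pi^\circ D\|\le C\rho\|D\|$, and hence $\|D\|\le2\|\Pi^\circ D\|$. Also,*

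$$
\|D-\Pi^\circ D\|_*\le C\sigma^{-1}\big(\|X-X^\circ\|_F+\|X'-X^\circ\|_F\big)\|D\|_F.
$$

*(d) Let $X^1,X^2,X^3\in\mathcal M$ and $\sum_i\alpha_i=1$. Then $\sum_i\alpha_iX^i$ differs from a matrix of rank at most $r$ by some $\Xi$ with*

$$
\|\Xi\|_K\le\frac C\sigma\sum_{i<j}|\alpha_i\alpha_j|\,\|X^i-X^j\|_K^2,\qquad\|\Xi\|_*\le\frac C\sigma\sum_{i<j}|\alpha_i\alpha_j|\,\|X^i-X^j\|_F^2.
$$

*Proof.* Both norms satisfy $\|ZDZ'\|\le\|Z\|_K\|D\|\|Z'\|_K$. By (∗), the projectors of any two members of $\mathcal M$ have $K$-norm at most $C$ and are within $C\rho$ of each other. Their pseudoinverses have $K$-norm at most $C/\sigma$.

(a) Use the identity

$$
P'-P=(I-P)DX'^\dagger+\big((I-P')DX^\dagger\big)^\top
$$

and its analogue for row spaces.

(b) Since $(I-P)D=(I-P)X'$,

$$
D=PD+(I-P)DQ'=U(D^\top U)^\top+\big((I-P)DV'\big)V'^\top.\tag{11}
$$

The factors $D^\top U$ and $(I-P)DV'$ have $|\cdot|\le C\|D\|_K$ and Frobenius norm at most $\|D\|_F$. Now apply (5), (6) and (7). For the inner product, expand $\tilde D$ by (11) as well.

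(c) By (11),

$$
D-\Pi^\circ D=(I-P^\circ)\big[(P-P^\circ)D+(I-P)D(Q'-Q^\circ)\big](I-Q^\circ).
$$

This gives the first bound. The nuclear norm bound follows from (a) and $\|AB\|_*\le\|A\|_F\|B\|_F$.

(d) Let $U_i$ be an orthonormal basis of the range of $X^i$, and put $\Lambda_i=U_i(U_\star^\top U_i)^{-1}U_\star^\top$. Then $\|\Lambda_i\|_K\le C$, $\Lambda_iX^i=X^i$, and

$$
\Lambda_i-\Lambda_j=(I-\Lambda_j)(U_iU_i^\top-U_jU_j^\top)\Lambda_i.
$$

By (a), $\|\Lambda_i-\Lambda_j\|\le C\|X^i-X^j\|/\sigma$. The matrix $\sum_i\alpha_i\Lambda_i$ has rank at most $r$, because all its terms end in $U_\star^\top$. The claim follows from

$$
\sum_i\alpha_iX^i-\Big(\sum_i\alpha_i\Lambda_i\Big)\Big(\sum_j\alpha_jX^j\Big)=\sum_{i<j}\alpha_i\alpha_j(\Lambda_i-\Lambda_j)(X^i-X^j).\qquad∎
$$

We now prove the proposition. By (6), $\|H\circ M\|_K\le C\kappa\theta\sigma$. Together with Lemma A.2(b), this shows that

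$$
\|R(T)\|_K\le C\epsilon_0\sigma\tag{12}
$$

whenever $T$ is a linear combination of two members of $\mathcal M_1$ with coefficients bounded by an absolute constant.

**The gradient step is nearly of rank $r$.** Condition (8) forces $s_{k+1}>0$. By (3),

$$
\bar Z\equiv Z_k/s_{k+1}=\alpha_1\bar X_k+\alpha_2\bar X_{k-1}+\alpha_3M+\alpha_3R(T_k),
$$

where

$$
\alpha_1=\frac{(1-h)(1+\beta)s_k}{s_{k+1}},\qquad\alpha_2=-\frac{(1-h)\beta s_{k-1}}{s_{k+1}},\qquad\alpha_3=\frac h{s_{k+1}}.
$$

These coefficients sum to 1 and are bounded by 4 in absolute value. Hence $\|\bar Z-M\|_K\le C\rho\sigma$.

By (8), $|\alpha_2|\,\|\bar X_k-\bar X_{k-1}\|_K^2\le\alpha_3\rho^2\sigma^2$. Lemma A.2(d) and (12) therefore give

$$
\bar Z=\bar Y+\Xi,\qquad\operatorname{rank}\bar Y\le r,\qquad\|\Xi\|_K\le C\alpha_3(\epsilon_0+\rho^2)\sigma.
$$

**The power method discards little.** Start the power method from the row space of $\bar X_k$, which is that of $X_k$ unless $X_k=0$. By Lemma A.1(b) and induction, all $P_i$ and $Q_i$ are within $C\rho$ of the projectors of $M$ in $\|\cdot\|_K$.

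We argue as in the range-finder analysis of Halko et al. [2011]. Let $\bar V$ be the right singular vector matrix of $\bar Y$, and put

$$
\Lambda=Q_{m-1}\bar V(\bar V^\top Q_{m-1}\bar V)^{-1}\bar V^\top.
$$

By (∗), this is well defined and $\|\Lambda\|_K\le C$. Moreover, $\bar Y\Lambda=\bar Y$ and $(I-P_m)\bar Z\Lambda=0$. Hence

$$
L_k\equiv Z_k-\tilde X_k=s_{k+1}(I-P_m)\,\Xi\,(I-\Lambda),\qquad\|L_k\|_K\le Ch(\epsilon_0+\rho^2)\sigma.
$$

An exact step is the limit $m\to\infty$. Indeed, every unit vector $v$ in the starting space has $\|\bar Zv\|\ge\sigma/2>\sigma_{r+1}(\bar Z)$. So there is a singular value gap, and no such $v$ is orthogonal to the leading right singular space. The bound on $L_k$ therefore holds for exact steps too.

**Shrinkage.** As $\varphi$ is nondecreasing and $\lambda$-Lipschitz, the scalar step lowers each singular value by an amount in $[0,\eta\lambda]$. Applying (∗) to $\tilde X_k/s_{k+1}$ gives

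$$
\|\tilde X_k-X_{k+1}\|_K\le121\eta\lambda\le Ch\epsilon\sigma.
$$

Now (9) holds with $hE_k=hR(T_k)-L_k-(\tilde X_k-X_{k+1})$. ∎

### A.4 Theorem 4.2

**PG stays near the ray.** Run PG with $h_k=\eta_kp\in(0,1]$. Put $s_1=0$ and $s_{k+1}=(1-h_k)s_k+h_k$. In a regular iteration, (9) gives

$$
X_{k+1}-s_{k+1}M=(1-h_k)(X_k-s_kM)+h_kE_k.
$$

As $C\epsilon\le\rho$, induction shows that every iteration is regular and that

$$
\|X_k-s_kM\|_K\le C\epsilon\sigma s_k.\tag{13}
$$

**The gradient of the penalty.** Let $\chi$ vanish on $[0,\sigma/4]$, equal $\varphi'$ on $[\sigma/2,\infty)$, and be linear in between. It is $(4\lambda/\sigma)$-Lipschitz. For $X=\sum_i\sigma_iu_iv_i^\top$, put $\Gamma(X)=p^{-1}\sum_i\chi(\sigma_i)u_iv_i^\top$.

Applying to the singular values a real Lipschitz function that vanishes at zero gives a map with the same Lipschitz constant in Frobenius norm [Andersson et al., 2016]. Hence

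$$
\|\Gamma(X)-\Gamma(X')\|_F\le4\epsilon\|X-X'\|_F.\tag{14}
$$

Let $\mathcal O=\{X:\sigma_r(X)>\sigma/2,\ \sigma_{r+1}(X)<\sigma/4\}$ and $g_r(X)=\sum_{i\le r}\varphi(\sigma_i(X))$. On $\mathcal O$, $g_r$ differs by a constant from $\sum_i\int_0^{\sigma_i(X)}\chi$. The gradient formula for functions of singular values [Lewis and Sendov, 2005] gives $\nabla g_r=p\Gamma$ there. Also, whenever $X_{k+1}\in\mathcal M$, optimality in the scalar step gives

$$
X_{k+1}=Z_k-L_k-h\Gamma(X_{k+1}).\tag{15}
$$

**Existence.** Run exact PG with $\eta=\frac12$. Since $\nabla f$ is 1-Lipschitz, $F(X_{k+1})\le F(X_k)-\frac12\|X_{k+1}-X_k\|_F^2$. Hence $X_{k+1}-X_k\to0$. By (13) and $s_k\to1$, there is a limit point $\hat X$ of rank $r$ with $\|\hat X-M\|_K\le C\epsilon\sigma<\rho\sigma$.

In an exact step, the tangent projection at $X_{k+1}$ annihilates $L_k$. Apply it to (15) and pass to the limit. Together with (3) and (12), this gives

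$$
\Psi\equiv\nabla f(\hat X)/p+\Gamma(\hat X),\qquad\Pi\Psi=0,\qquad\|\Psi\|_2\le C\epsilon\sigma.\tag{16}
$$

**Error bounds.** Let $D=\hat X-M$. By (16), $\Pi D=\Pi(W-H\circ D-\Gamma(\hat X))$. Lemma A.2(b) and (c) give

$$
\|D\|_K\le C\big(\omega b+\varphi'(\sigma/2)/p\big)+C\theta\|D\|_K,
$$

$$
\|D\|_F\le C\sqrt r\big(\|W\|_2+\varphi'(\sigma/2)/p\big)+C\theta\|D\|_F.
$$

Absorb the last terms and use $\|D\|_\infty\le C\nu^2\|D\|_K$. This proves both error bounds.

Minimality follows from the next lemma, which will also control the test in niAPG.

**Lemma A.3.** *Let $F$ be given by (1) with any $\bar r\ge r$. Let $X,X'\in\mathcal M$, $\dot X=X-X'$ and $|t|\le1$. Put $\bar D=X+\frac t2\dot X-\hat X$ and $\delta=\|X-\hat X\|_F+\|X'-\hat X\|_F$. Then*

$$
\big|F(X+t\dot X)-F(X)-tp\langle\bar D,\dot X\rangle\big|\le C\epsilon p\,|t|\,\delta\,\|\dot X\|_F.
$$

*If instead $X$ and $X'$ are multiples of members of $\mathcal M_1$ with factors in $[0,2]$, the same bound holds with $\delta=\sqrt r\sigma$.*

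*Proof.* Since $f$ is quadratic, $f(X+t\dot X)-f(X)=t\langle\nabla f(\hat X+\bar D),\dot X\rangle$.

In the second case, (3) and (12) give $\|\nabla f(\hat X+\bar D)/p-\bar D\|_2\le C\epsilon\sigma$. By Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$, the penalty changes by at most $\lambda|t|\|\dot X\|_*$. The claim follows from $\|\dot X\|_*\le\sqrt{2r}\|\dot X\|_F$.

In the first case, write

$$
\nabla f(\hat X+\bar D)/p=\bar D+H\circ\bar D+\Psi-\Gamma(\hat X).
$$

There are four error terms.

- The matrix $\bar D$ is a bounded combination of $X-\hat X$ and $X'-\hat X$. By Lemma A.2(b), $|\langle H\circ\bar D,\dot X\rangle|\le C\theta\delta\|\dot X\|_F$.
- By (16) and Lemma A.2(c), $|\langle\Psi,\dot X\rangle|\le\|\Psi\|_2\|\dot X-\Pi\dot X\|_*\le C\epsilon\delta\|\dot X\|_F$.
- Every point between $X$ and $X+t\dot X$ is within $C\rho\sigma$ of some $sM$ with $s\ge0.7$, and so lies in $\mathcal O$. By (14), the change in $g_r$ differs from $tp\langle\Gamma(\hat X),\dot X\rangle$ by at most $C\epsilon p|t|\delta\|\dot X\|_F$.
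- By Lemma A.2(d), the singular values of $X+t\dot X$ beyond the $r$th add at most $C\lambda|t|\|\dot X\|_F^2/\sigma$ to the penalty. This is at most $C\epsilon p|t|\delta\|\dot X\|_F$. ∎

Taking $X'=\hat X$ and $t=-1$ gives $F(X)-F(\hat X)\ge\frac p4\|X-\hat X\|_F^2$ on $\mathcal M$. The set $\mathcal M$ contains a neighborhood of $\hat X$ among matrices of rank at most $r$. This proves Theorem 4.2. ∎

### A.5 Proposition 4.3

Let $\delta=\|X_k-\hat X\|_F+\|X_{k-1}-\hat X\|_F$. We have

$$
Z_k=\big[\hat X+h\Gamma(\hat X)-h\Psi\big]+(1-h)(T_k-\hat X)-h\,H\circ(T_k-\hat X).\tag{17}
$$

The bracket is block diagonal with respect to $\hat P$ and $\hat Q$. By Lemma A.2(b), both $(I-\hat P)Z_k\hat Q$ and $\hat PZ_k(I-\hat Q)$ therefore have Frobenius norm at most $C\delta$.

Lemma A.2(a) gives $\|Q_0-\hat Q\|_F\le C\delta/\sigma$. Apply Lemma A.1(a) to $Z_k/s_{k+1}$ with $X=\hat X$. Its hypotheses follow from the bounds in Section A.3. It yields

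$$
\|P_i-\hat P\|_F\le C\delta/\sigma+\tfrac12\|Q_{i-1}-\hat Q\|_F,
$$

and similarly for $Q_i$. Hence all these projectors, and their limits, are within $C\delta/\sigma$ of $\hat P$ and $\hat Q$.

Since $P_mL_k=0$ and $L_kQ_{m-1}=0$,

$$
\Pi L_k=(\hat P-P_m)L_k+(I-\hat P)L_k(\hat Q-Q_{m-1}).
$$

Proposition 4.1 then gives $\|\Pi L_k\|_F\le Ch\epsilon\delta$.

Substitute (17) into (15) and apply $\Pi$. We obtain the stated recursion with

$$
E_k'=-\Pi\big[H\circ(T_k-\hat X)+L_k/h+\Gamma(X_{k+1})-\Gamma(\hat X)\big].
$$

By (14), $\|E'_k\|_F\le C\epsilon(\delta+\|X_{k+1}-\hat X\|_F)$. The recursion and Lemma A.2(c) now imply $\|X_{k+1}-\hat X\|_F\le C\delta$, which finishes the proof. ∎

### A.6 Theorem 4.4

Rank and incoherence follow from (13) and (∗). Since $\|M\|_F\ge\sqrt r\sigma$, (13) also gives $\|X_k\|_F\le2s_k\|M\|_F$. As $s_{k+1}\le t_k$, the lower bound follows.

We have $1-s_{k+1}\le e^{-t_k}$. Up to and including the first iteration with $s_{k+1}\ge0.9$, we therefore have $t_k\le1+\log10$. The upper bound is immediate in this range.

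From then on, all iterates lie in $\mathcal M$. Proposition 4.3 and Lemma A.2(c) give

$$
\|\Pi(X_{k+1}-\hat X)\|_F\le(1-h_k+C\epsilon h_k)\|\Pi(X_k-\hat X)\|_F\le e^{-h_k/2}\|\Pi(X_k-\hat X)\|_F.
$$

Multiply these inequalities and use Lemma A.2(c) again. ∎

### A.7 Theorem 4.5

We first study, in a normed space, the recursion

$$
u_{j+1}=(1-h)\big(u_j+\beta_j(u_j-u_{j-1})\big)+hE_j,\qquad u_{-1}=u_0,\qquad\frac j{j+3}\le\beta_j\le1.\tag{18}
$$

Let $a_j$ be its scalar solution with $a_0=1$ and $E_j=0$. Put $d_j=a_{j-1}-a_j$.

**Lemma A.4.** *There is an absolute constant $\gamma\in(0,\frac1{40}]$ such that the following hold for $h\le c$.*

*(a) Let $1\le j\le20/\sqrt h$ and $\xi=\|u_0\|+\max_{i<j}\|E_i\|$. Then $\|u_j-u_{j-1}\|\le Chj\,\xi$ and $\|u_j-u_0\|\le Chj^2\xi$.*

*(b) The first index $J$ with $a_J\le-3\gamma$ satisfies $h^{-1/2}<J\le20h^{-1/2}$ and $a_J\ge-4\gamma$. Moreover, $chj\le d_j\le Chj$ for $1\le j\le J$.*

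*Proof.* (a) The recursion can be written as

$$
u_{i+1}-u_i=(1-h)\beta_i(u_i-u_{i-1})+h(E_i-u_i).
$$

Let $\xi_i=\max_{l\le i}\|u_l\|+\max_{l<j}\|E_l\|$. For $i\le j$, we get $\|u_i-u_{i-1}\|\le hi\,\xi_{i-1}$, and so $\xi_i\le(1+hi)\xi_{i-1}$. Hence $\xi_i\le e^{hj^2}\xi\le C\xi$, which gives both bounds.

(b) Unrolling the recursion,

$$
d_j=h\sum_{i<j}a_i\prod_{l=i+1}^{j-1}(1-h)\beta_l,\qquad\text{where}\quad\prod_{l=i+1}^{j-1}\beta_l\ge\Big(\frac{i+1}j\Big)^3.
$$

Let $j_0$ be the first index with $a_{j_0}\le0$. Up to $j_0$, the sequence $a_j$ decreases and $d_j\le hj$. Thus $a_j\ge1-hj(j+1)/2$, and so $j_0>h^{-1/2}$.

For $1\le m\le j\le\min(j_0,20h^{-1/2})$, we have $(1-h)^j\ge\frac12$. Keeping the first $m$ terms of the sum gives

$$
d_j\ge\frac{h\,a_{m-1}\,m^4}{8j^3}.\tag{19}
$$

Take $m=\lceil8h^{-1/2}\rceil$. If $j_0>2m$, summing (19) over $m<j\le2m$ gives $a_m-a_{2m}\ge hm^2a_{m-1}/64\ge a_m$, a contradiction. Hence $j_0\le17h^{-1/2}$.

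Next take $m=\min(j,\lfloor h^{-1/2}\rfloor)$, for which $a_{m-1}\ge\frac12$. Then (19) gives $d_j\ge c_1hj$ for $j\le j_0$, with an absolute constant $c_1\in(0,1]$. In particular, $d_{j_0}\ge c_1\sqrt h$.

By (a), for $j_0\le j\le20h^{-1/2}$,

$$
|d_{j+1}-d_j|\le(h+3/j)|d_j|+h|a_j|\le C_1h,
$$

where we may assume $C_1\ge2$. So $d_j\ge c_1\sqrt h/2$ for another $\lfloor c_1/(2C_1\sqrt h)\rfloor$ steps. During these steps, $a_j$ reaches $-c_1^2/(8C_1)$ or less. Set $\gamma=c_1^2/(24C_1)$. Finally, $a_J\ge-3\gamma-C\sqrt h\ge-4\gamma$. ∎

Divide the run of niAPG into *epochs*. An epoch starts at $k_0=1$, or at an iteration $k_0$ whose extrapolation is rejected. Write $x_j=X_{k_0+j}$ for $j\ge0$, and $x_{-1}=x_0$. The epoch ends at the first $j^*\ge1$ whose extrapolation is rejected.

The coefficients $\beta_j=\frac{k_0+j-1}{k_0+j+2}$ satisfy the bounds in (18). Let $a_j$, $d_j$ and $J$ be the corresponding quantities of Lemma A.4. Below, $j\le\min(j^*,J)$.

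The first epoch starts at $x_0=s_0M+B$ with $s_0=0$ and $B=0$. We show by induction that every later epoch starts at

$$
x_0=s_0M+B,\qquad|s_0-1|\le4\gamma,\qquad\|B\|_K\le2C_2\epsilon\sigma,\tag{20}
$$

where the absolute constant $C_2$ is defined in Step 1.

**Step 1: all iterations are regular.** Put $s_j=1+a_j(s_0-1)$ and $w_j=x_j-s_jM-a_jB$. These $s_j$ obey the scalar recursion in the definition of regularity.

Suppose that steps $0,\dots,j-1$ are regular. By (9), the sequence $w$ solves (18) with $w_0=0$ and $\|E_i\|_K\le C\epsilon\sigma$. Lemma A.4(a) gives

$$
\|w_j\|_K\le Chj^2\epsilon\sigma\le C_2\epsilon\sigma,\qquad\|w_j-w_{j-1}\|_K\le Chj\,\epsilon\sigma.\tag{21}
$$

These constants do not depend on the bound for $B$.

In the first epoch, $s_j=\sum_{i\le j}d_i$ is increasing, is at most $1+4\gamma$, and lies between $chj^2$ and $Chj^2$. Set $\bar x_0=M$, and $\bar x_j=x_j/s_j$ for $j\ge1$. Then $\|\bar x_j-M\|_K\le C\epsilon\sigma$. For $j\ge2$,

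$$
\|\bar x_j-\bar x_{j-1}\|_K\le\frac{\|w_j-w_{j-1}\|_K}{s_j}+\frac{d_j\|w_{j-1}\|_K}{s_js_{j-1}}\le\frac{C\epsilon\sigma}j.
$$

In a later epoch, $|s_j-1|\le4\gamma\le0.1$. With $\bar x_j=x_j/s_j$, (20) and (21) give $\|\bar x_j-M\|_K\le C\epsilon\sigma$ and $\|\bar x_j-\bar x_{j-1}\|_K\le C\sqrt h\,\epsilon\sigma$.

In both cases, $\bar x_j\in\mathcal M_1$ and

$$
s_{j-1}\|\bar x_j-\bar x_{j-1}\|_K^2\le Ch\epsilon^2\sigma^2\le h\rho^2\sigma^2.
$$

So step $j$ is regular whenever $j<\min(j^*,J)$. In later epochs, we also have $x_j\in\mathcal M$.

**Step 2: the path is nearly straight.** Let $D_j=x_j-\hat X$ and $e=\|D_0\|_F$. If $e=0$, Propositions 4.1 and 4.3 show that the iterates remain at $\hat X$. So assume $e>0$. We claim that

$$
\|D_j-a_jD_0\|_F\le C\rho e,\qquad\|x_j-x_{j-1}+d_jD_0\|_F\le C\rho\,d_je.\tag{22}
$$

In the first epoch, $D_0=-\hat X$ and $e\ge\sqrt r\sigma/2$. The two matrices in (22) have rank at most $3r$. By (21) and $\|\hat X-M\|_K\le C\epsilon\sigma$, their spectral norms are at most $C\epsilon\sigma$ and $C\epsilon\sigma d_j$. This proves (22).

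In a later epoch, Proposition 4.3 shows that $u_j=\Pi D_j$ solves (18), with $\|E_i\|_F\le C\epsilon\max_{l\le i}\|u_l\|_F$ by Lemma A.2(c). For small $\epsilon$, Lemma A.4(a) first gives $\max_l\|u_l\|_F\le Ce$.

Applying the same lemma to $u_j-a_ju_0$ bounds the tangent parts in (22) by $C\epsilon e$ and by $C\epsilon hje\le C\epsilon d_je$. Lemma A.2(c), applied to $D_j$, $D_0$ and $x_j-x_{j-1}$, bounds the normal parts by $C\rho e$ and $C\rho d_je$. This proves (22).

**Step 3: the rejection comes at the right time.** Apply Lemma A.3 to $x_j$ and $x_{j-1}$, using its second case in the first epoch. In either case $\delta\le Ce$. Together with (22) and $d_j\le C\sqrt h$, it gives, for $j\ge1$ and $|t|\le1$,

$$
\big|F(x_j+t(x_j-x_{j-1}))-F(x_j)+t\,p\,d_je^2a_j\big|\le C(\rho+\sqrt h)\,|t|\,p\,d_je^2\le\frac\gamma2|t|\,p\,d_je^2.\tag{23}
$$

If $a_j\ge\gamma$, take $t=\beta_j$. The extrapolated point has a smaller objective than $x_j$, so it is accepted.

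Suppose that the epoch reaches $j=J$. Since $(q+1)\sqrt h$ is below a small absolute constant, $J-q\ge1$ and $a_i\le-\gamma$ for $J-q\le i\le J$. Taking $t=-1$ in (23) shows that

$$
F(x_{J-q})<\dots<F(x_J).
$$

Taking $t=\beta_J$ shows that the extrapolated point has a larger objective than $x_J$. It is therefore rejected.

Hence $j^*\le J$ and $|a_{j^*}|\le4\gamma$.

**Step 4: conclusion.** At the end of the epoch, $|s_{j^*}-1|\le4\gamma$ and

$$
\|a_{j^*}B+w_{j^*}\|_K\le(8\gamma+1)C_2\epsilon\sigma\le2C_2\epsilon\sigma.
$$

So (20) holds for the next epoch.

By (22), $\|D_j\|_F\le2e$ throughout the epoch, and $\|D_{j^*}\|_F\le(4\gamma+C\rho)e\le e/2$. Each epoch has at most $20/\sqrt h$ iterations, and the first has $e\le2\|M\|_F$. This proves the upper bound. Rank and incoherence follow from Step 1 and (∗).

Finally, let $k\le(2h)^{-1/2}$. In the first epoch, $a_j\ge1-hj(j+1)/2\ge\frac34$ for all $j\le k-1$. So no rejection has occurred, and $\|X_k\|_F\le2(1-a_{k-1})\|M\|_F\le\frac12\|M\|_F$. This proves the lower bound. ∎

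### A.8 Corollary 4.6

The lower bound on $\lambda$ implies $\epsilon\le2\lambda/(p\sigma)$, and hence $\rho^2\le2\epsilon^{1/3}\lambda/(p\sigma)$. In a regular iteration, the decomposition $\bar Z=\bar Y+\Xi$ of Section A.3 gives

$$
\sigma_{r+1}(Z_k)\le Ch(\epsilon_0+\rho^2)\sigma<\eta\lambda.
$$

For $t<\eta\lambda$, the function $\frac12(x-t)^2+\eta\varphi(x)$ is convex and has a positive right derivative at zero. Its only minimizer is zero. So every singular value beyond the $r$th is removed, and the step coincides with the exact step for $\bar r=r$.

The only other place where $\bar r$ enters is the test in niAPG. We analyzed the test through Lemma A.3, which holds for every $\bar r\ge r$. The proofs of Theorems 4.4 and 4.5 therefore apply unchanged. ∎
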